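\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\SN}{\mathbb{S}^{N-1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title[The dynamical transition of $p$-spin models]{The dynamical transition of spherical pure $p$-spin models --- ergodicity and sampling from a count of closed trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

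\begin{abstract}
We study the spherical pure $p$-spin model, $p\geq3$, at all inverse-temperatures $\beta$ below the predicted dynamical threshold $\beta_d$. We prove that Langevin dynamics, started from a typical point of the Gibbs measure, comes within $\epsilon\sqrt N$ of that measure in Wasserstein distance in a time independent of the dimension $N$. This fails for $\beta_d\le\beta<\beta_c$, where $\beta_c$ is the static critical point. For every $\beta<\beta_d$ we also prove that simulated annealing samples from the Gibbs measure, to the same accuracy in a time independent of $N$, and in total variation in time $e^{\epsilon N}$. Earlier sampling guarantees stopped at the strictly smaller stochastic localization threshold.
\end{abstract}

\maketitle

\section{Introduction}

Fix $p\geq3$ and let $J$ be a $p$-tensor on $\R^N$ with i.i.d.\ standard Gaussian entries, whose law we call $\P$. The spherical pure $p$-spin model has Hamiltonian and Gibbs measure
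\[
H(\sigma)=N^{-\frac{p-1}{2}}\langle J,\sigma^{\otimes p}\rangle,\qquad G_\beta(d\sigma)\propto e^{\beta H(\sigma)}d\sigma,
\]
where $d\sigma$ is the uniform probability on $\SN=\{\sigma\in\R^N:|\sigma|=\sqrt N\}$. In terms of the overlap $R(x,y)=x\cdot y/N$, the covariance of $\beta H$ is $N\xi(R)$ with $\xi(q)=\beta^2q^p$.

Subag \cite{Subag} computed the free energy $F(\beta)=\lim\frac1N\E\log\int e^{\beta H}d\sigma$ from the TAP representation. It equals $\beta^2/2$ exactly when $\beta\le\beta_c$, and his equations show that $\beta_c$ and the critical overlap solve
\begin{equation}\label{eq:q}
p\beta^2q^{p-2}(1-q)=1.
\end{equation}
This equation already has a solution $q\in(0,1)$ at smaller values of $\beta$. The least of them is
\[
\beta_d=\sqrt{\frac{(p-1)^{p-1}}{p(p-2)^{p-2}}}<\beta_c .
\]
The free energy is analytic at $\beta_d$. The predicted meaning of this point is dynamical \cite{KT,CHS}: the system should be ergodic for $\beta<\beta_d$ and should stop being so at $\beta_d$. In algorithmic terms, one expects that $G_\beta$ can be sampled efficiently for all $\beta<\beta_d$. To the best of our knowledge, ergodicity and sampling have been established only below the stochastic localization threshold \cite{HMP,HMRW},
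\[
\beta_{\rm SL}=\sqrt{\frac{p^{p-1}}{4(p-1)(p-2)^{p-2}}}<\beta_d .
\]
For $p=3$ the two thresholds are about $1.061$ and $1.155$, and as $p\to\infty$ they tend to $e/2$ and $\sqrt e$. In this work we treat the whole range $\beta<\beta_d$.

Langevin dynamics is the diffusion on $\SN$ with generator $\Delta_{sp}+\beta\nabla_{sp}H\cdot\nabla_{sp}$. We write $\cP_t$ for its transition kernel. By \emph{simulated annealing with $m$ stages of duration $\tau$} we mean the process that starts from the uniform measure and, for $k=1,\dots,m$, runs Langevin dynamics at inverse-temperature $k\beta/m$ for time $\tau$. The law of its final point given $J$ is denoted by $\mu_{m,\tau}$. Let $\cW$ be the quadratic Wasserstein distance divided by $\sqrt N$. We prove three theorems.

\begin{thm}[Concentration]\label{thm:conc}
Let $\beta<\beta_d$ and $\epsilon>0$. There is $\delta>0$ such that, with probability tending to one, any two sets of $G_\beta$-measure at least $e^{-\delta N}$ are at distance at most $\epsilon\sqrt N$.
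\end{thm}

\begin{thm}[The dynamical transition]\label{thm:erg}
Let $\mathfrak d_N(T)=\E\int\cW(\cP_T(\sigma,\cdot),G_\beta)\,G_\beta(d\sigma)$. Then
\[
\lim_{T\to\infty}\limsup_{N\to\infty}\mathfrak d_N(T)=0\quad\text{if }\beta<\beta_d,\qquad
\inf_{T>0}\liminf_{N\to\infty}\mathfrak d_N(T)>0\quad\text{if }\beta_d\le\beta<\beta_c .
\]
\end{thm}

\begin{thm}[Sampling]\label{thm:samp}
Let $\beta<\beta_d$ and $\epsilon>0$.
\begin{enumerate}
\item[(i)] There are $m$ and $\tau$, independent of $N$, such that $\limsup_N\E\,\cW(\mu_{m,\tau},G_\beta)\le\epsilon$.
\item[(ii)] There are $m$ and $c>0$ such that, for $\tau=e^{\epsilon N}$, we have $\|\mu_{m,\tau}-G_\beta\|_{\rm TV}\le e^{-cN}$ with probability tending to one.
\end{enumerate}
\end{thm}

The process in (i) is approximated by a diffusion with Lipschitz drift, see \eqref{eq:sde}. The Euler scheme therefore turns it into a sampler that evaluates $\nabla H$ a bounded number of times. We do not obtain sampling in total variation in polynomial time, and we do not treat a direct quench from the uniform measure to inverse-temperature $\beta$.

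\subsection{Counting closed trajectories}

For $\beta<\beta_d$ the overlap of an equilibrium trajectory with its starting point decays to zero. This alone does not give ergodicity, since the Gibbs measure might split into many dynamically separated pieces, each with mean zero. To exclude such pieces we study the mutual information $NI(T)$ between the two ends of a trajectory of duration $T$, given the disorder.

Join the two ends by a second, conditionally independent trajectory. This produces a loop. The law of the loop is roughly $e^{-NI(T)}$ times the measure on loops whose total mass is the trace of the semigroup at time $2T$. So $NI(T)$ is bounded by the logarithm of the mass of those loops whose overlaps are typical for our construction, and the expectation of that mass is a Gaussian integral. Its exponent vanishes at the equilibrium overlaps, and so does the first variation of the exponent. The second variation is negative, except for terms localized near the two points where the trajectories meet. These terms are controlled by the decrement of $I$. We arrive at
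\begin{equation}\label{eq:rec}
I(T)\le K\big(I(T-k_0)-I(T)\big)+Ke^{-cT}
\end{equation}
for large $T$, so $I$ decays exponentially. The theorems follow from this decay and from a stability estimate for the energy near equilibrium.

\subsection{Earlier related works}

The threshold $\beta_d$ and the equation \eqref{eq:C} for the equilibrium correlation come from Kirkpatrick and Thirumalai \cite{KT} and Crisanti, Horner and Sommers \cite{CHS}. The limiting dynamical equations were derived rigorously by Ben Arous, Dembo and Guionnet \cite{BDG}, analyzed by Dembo, Guionnet and Mazza \cite{DGM}, and extended to Gibbs initial conditions by Dembo and Subag \cite{DS}. Thus \eqref{eq:C} and its change of behavior at $\beta_d$ are known, and the second half of Theorem \ref{thm:erg} is an easy consequence of them. We give a derivation because we need a perturbed version. The idea of counting states through the disorder average of the trace of the semigroup is due to Biroli and Kurchan \cite{BK}, who evaluated it by a non-rigorous saddle point method.

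Gheissari and Jagannath \cite{GJ} proved a spectral gap at high enough temperature. Ben Arous and Jagannath \cite{BJ} showed, for $p\ge4$, that metastable states make the gap exponentially small already at some $\beta<\beta_d$. Hence Theorem \ref{thm:erg} cannot be expected to hold for every starting point.

El Alaoui, Montanari and Sellke \cite{AMS1} introduced sampling by stochastic localization, with the error measured by $\cW$. For spherical models, Huang, Montanari and Pham \cite{HMP} obtained a polynomial time sampler in total variation below $\beta_{\rm SL}$. Huang, Mohanty, Rajaraman and Wu \cite{HMRW} proved such a guarantee for simulated annealing. For $\beta<\beta_{\rm SL}$ these results are stronger than Theorem \ref{thm:samp}. Beyond $\beta_{\rm SL}$ the localization process has a first order transition, and our proof does not use it. In the other direction, \cite{AMS2} proves shattering for large $p$ and $\beta$ between a large constant and $\beta_c$, and deduces that stable samplers fail there. Kim \cite{Kim} studies the absence of shattering into bands for $\beta\le\beta_d$. See also \cite{SZ} for recent algorithms for mean-field models up to the glass transition.

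\section{The basic equations for the correlation function}\label{sec:basic}

The constants $K,c>0$ may change from line to line. They do not depend on $N$, and they depend on time parameters only as shown by subscripts. We often use the entropy inequality $\int f\,d\nu\le\KL(\nu\|\mu)+\log\int e^fd\mu$.

It is convenient to work in $\R^N$. Let $\gamma$ be the standard Gaussian measure, $\hat x=\sqrt Nx/|x|$, and $\Omega=\{N/2\le|x|^2\le2N\}$. Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[\frac12,2]$ and supported in $[\frac14,4]$. Put
\[
\Theta(x)=\beta\chi(|x|^2/N)N^{-\frac{p-1}2}\hat x^{\otimes p},\qquad h(x)=\langle J,\Theta(x)\rangle-\tfrac12|\Theta(x)|^2,\qquad \pi=Z^{-1}e^h\gamma,
\]
where $Z=\int e^hd\gamma$, and let $\mathsf e(x)=\chi(|x|^2/N)H(\hat x)/N$. Under $\pi(\cdot\,|\,\Omega)$, the point $\hat x$ has law $G_\beta$ and is independent of $|x|$. The diffusion
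\begin{equation}\label{eq:sde}
dX_t=b(X_t)dt+\sqrt2\,dB_t,\qquad b(x)=\nabla h(x)-x,
\end{equation}
is reversible for $\pi$. Denote its semigroup by $P_t$ and its generator by $\mathcal L$. By the formulas of Girsanov and It\^o, its density on $[0,T]$ with respect to the Ornstein--Uhlenbeck (OU) process with the same starting point is
\begin{equation}\label{eq:FK}
\exp\Big(\tfrac12h(X_T)-\tfrac12h(X_0)-\int_0^TV(X_t)dt\Big),\qquad V=\tfrac14|\nabla h|^2+\tfrac12(\Delta h-x\cdot\nabla h).
\end{equation}
The \emph{planted law} is $\bP(dJ,dx)=e^{h(x)}\P(dJ)\gamma(dx)=Z\,\P(dJ)\pi(dx)$. Under it, $x$ and $J-\Theta(x)$ are independent standard Gaussians. We also write $\bP$ for the law of the stationary process started from $X_0=x$. We shall use four standard facts.

\smallskip
\noindent\textbf{(F1)} Let $L=1+N^{-1/2}\|J\|_{op}$, where $\|J\|_{op}$ is the injective norm. For $0\le k\le3$,
\[
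\sup\|\nabla^kh\|_{op}\le KLN^{1-k/2},\qquad \sup\|\nabla^k(h_J-h_{J'})\|_{op}\le K|J-J'|N^{(1-k)/2}.
\]
The variable $L$ has bounded moments. For a large constant $L_0$, the convex set $\cG=\{L\le L_0\}$ has probability at least $1-e^{-N}$ under $\P$ and $\bP$.

\smallskip
\noindent\textbf{(F2)} On $\cG$, Gronwall's inequality shows that $X_t$ is a $K_t$-Lipschitz function of $(J,X_0,B)$. By Gaussian concentration, under $\bP$ the variables
\begin{equation}\label{eq:obs}
R(X_s,X_t),\qquad R(b(X_s),X_t),\qquad \mathsf e(X_t)
\end{equation}
deviate from their medians by a fixed amount with exponentially small probability. They also concentrate when $(J,X_0)\sim\P\otimes\gamma$ and $\beta$ is piecewise constant in time. By \eqref{eq:sde} they are asymptotically equicontinuous in $(s,t)$.

\smallskip
\noindent\textbf{(F3)} Let $\beta<\beta_c$. Since $F(\beta)=\beta^2/2$ and $\E e^{h(x)}=1$, we have $\E|\log Z|=o(N)$, and $\pi(\Omega^c)\le e^{-cN}$ with $\P$-probability tending to one. The law $\P(dJ)\pi(dx)$ has relative entropy $-\E\log Z=o(N)$ with respect to $\bP$. So an event that is exponentially unlikely under $\bP$ has probability $o(1)$ for the stationary process with $J\sim\P$. Moreover, $\bP(|\log Z|\le\epsilon N)\ge\frac12e^{-\epsilon N}$ for every $\epsilon>0$ and large $N$, and $\log Z$ is $\beta\sqrt N$-Lipschitz in $J$. By concentration, $\log Z=o(N)$ in $\bP$-probability as well.

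\smallskip
\noindent\textbf{(F4)} Langevin dynamics $\sigma_t$ on $\SN$ solves \eqref{eq:sde} with the additional term $N^{-1}\sigma_t(dt-\sqrt2\,\sigma_t\cdot dB_t)$. The integral of this term over a bounded interval has norm $O(1)$ in probability. Hence, if $|\sigma_0-X_0|=o(\sqrt N)$ and the same noise is used, then $|\sigma_t-X_t|=o(\sqrt N)$ in probability for bounded $t$.

\smallskip
Consider a sequence of solutions of \eqref{eq:sde} on time intervals $[-t_N,0]$ with $t_N\to\infty$, at inverse-temperatures tending to $\beta$. The initial law of $(J,X_{-t_N})$ is arbitrary, and $N$ may run along a subsequence. The function $\mathsf D(t)=\KL(\mathrm{Law}(J,X_t)\|\bP)$ is non-increasing. We call the sequence \emph{nearly stationary at level $\delta$} if the following hold:
\begin{itemize}
\item $J\in\cG$ with probability tending to one;
\item the variables \eqref{eq:obs} converge in probability to constants, and $R(X_t,X_t)\to1$;
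\item both $\mathsf D(-t_N)/N$ and $\mathsf D(0)/N$ tend to $\delta$.
\end{itemize}

\begin{prop}\label{prop:eq}
For a nearly stationary sequence, $\mathsf e(X_t)$ tends to a constant $e_\infty$ and $R(X_s,X_t)\to C(|t-s|)$, where $C$ is non-negative, non-increasing and continuously differentiable on $[0,\infty)$. If $\delta=0$, then
\begin{equation}\label{eq:C}
C'(t)+C(t)+\int_0^t\xi'(C(t-s))C'(s)ds=0,\qquad C(0)=1.
\end{equation}
For every $\beta_*<\beta_d$ there are $K,\delta_0>0$ such that $|e_\infty-\beta|\le K\delta$ whenever $0<\beta\le\beta_*$ and $\delta\le\delta_0$.
\end{prop}

By (F2), every subsequence of the stationary processes $\bP$ has a further subsequence that is nearly stationary at level $0$. The solution of \eqref{eq:C} is unique, by Gronwall's inequality. So $R(X_s,X_t)\to C(|t-s|)$ under $\bP$. Outside the proof of Proposition \ref{prop:eq}, $C$ denotes this solution. We extend $C$ to an even function and write $M=\xi'(C)$, $a=\xi'(1)$.

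\begin{lem}\label{lem:decay}
If $\beta<\beta_d$, then $C(t)+|C'(t)|+|C''(t)|\le Ke^{-ct}$ for $t>0$. If $q\in(0,1)$ solves \eqref{eq:q}, then $C\ge q$.
\end{lem}

The next lemma says that a path of small relative entropy looks like a trajectory of \eqref{eq:sde}.

\begin{lem}\label{lem:ent}
Let $(Y_s)_{s\le k}$ be a process, and let $\mathcal F$ be a $\sigma$-field for which $J$ and $Y_0$ are measurable. Suppose that the law of $Y$ given $\mathcal F$ has expected relative entropy at most $\eta N$ with respect to the law of \eqref{eq:sde} started at $Y_0$. Let $f_1,\dots,f_n$ be $\mathcal F$-measurable functions with Lipschitz constant $A/\sqrt N$, and let $s_1,\dots,s_n\le k$. Then
\[
\E\Big[1_\cG\max_j|f_j(Y_{s_j})-P_{s_j}f_j(Y_0)|^2\Big]\le K_kA^2\Big(\eta+\frac{\log2n}N\Big).
\]
\end{lem}

\subsection{Proof of Lemma \ref{lem:ent}}
Condition on $\mathcal F$ and assume $J\in\cG$. Under the law of \eqref{eq:sde}, each difference is a centered function of $B$ with Lipschitz constant $K_kA/\sqrt N$. So, for a larger $K_k$, the exponential of $N/(K_kA^2)$ times the squared maximum has mean at most $2n$. The entropy inequality gives the claim.\qed

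\subsection{Proof of Proposition \ref{prop:eq}}

\emph{Step 1: reversibility.} Fix $v\le0$ and $k>0$. On $[v-k,v]$, the law of $J$ and the path has relative entropy $\mathsf D(v-k)$ with respect to $\bP$. Now condition on $J$ and $(X_t)_{t\ge v}$. By the chain rule and the reversibility of $\bP$, the reversed path $(X_{v-s})_{s\le k}$ has expected relative entropy $\mathsf D(v-k)-\mathsf D(v)=o(N)$ with respect to \eqref{eq:sde} started at $X_v$.

Apply Lemma \ref{lem:ent} to the reversed path and then, with $\eta=0$, to the forward path. Let $z_s=\int y\,P_s(X_v,dy)$. For $s,t\le|v|$ we get, up to errors that vanish in probability,
\begin{gather}
R(X_{v-s},X_{v+t})\approx R(z_s,X_{v+t})\approx R(z_s,z_t),\label{eq:refl}\\
R(b(X_v),X_{v-s})\approx R(b(X_v),X_{v+s}),\qquad \mathsf e(X_{v-s})\approx \mathsf e(X_{v+s}).\notag
\end{gather}
Thus the limit of $\mathsf e(X_t)$ is constant. The right side of \eqref{eq:refl} is symmetric in $(s,t)$, so the limiting overlap is a function $C$ of the time difference. The kernel $C(s+t)$ is positive semi-definite, so $C$ is non-negative and convex. Being bounded, it is non-increasing. By It\^o's formula, $R(b(X_s),X_t)\to C'(s-t)$ for $t\le s$; in particular $C'$ is continuous and $C'(0)=-1$. By the symmetry just proved,
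\begin{equation}\label{eq:fdt}
R(b(X_s),X_t)\to C'(|s-t|)\quad\text{for all }s,t\le 0.
\end{equation}

\emph{Step 2: an approximate equation.} Fix $T\ge1$ and $t\in[0,T]$, and consider the path on $[t_-,0]$ with $t_-=-T-t$. Under $\bP$, by \eqref{eq:FK}, the law of $J$ given this path has density proportional to $e^{-\mathcal U(J)}$, where
\[
\mathcal U(J)=\tfrac12|J|^2-\tfrac12h(X_{t_-})-\tfrac12h(X_0)+\int_{t_-}^0V(X_s)ds
\]
is quadratic in $J$. Let $S$ be a tensor that depends only on the path, and let $\varphi=\langle S,\Theta(\cdot)\rangle$. Given the path, the directional derivative
\[
Y=\partial_S\mathcal U=\langle S,J\rangle-\tfrac12\varphi(X_{t_-})-\tfrac12\varphi(X_0)+\tfrac12\int_{t_-}^0\mathcal L\varphi(X_s)ds
\]
is a centered Gaussian with variance $\varsigma^2=\partial_S^2\mathcal U=|S|^2+\frac12\int_{t_-}^0|\nabla\varphi(X_s)|^2ds$. For our sequence, the entropy inequality therefore gives
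\begin{equation}\label{eq:stein}
\E\big[Y^2/4\varsigma^2\big]\le\delta N+o(N).
\end{equation}

Define $S$ by $\langle S,J\rangle=\frac1T\int_{t_-}^{-t}\beta\nabla H(\hat X_{v+t})\cdot\hat X_v\,dv$. On $\Omega$ we have $\varphi(x)=g(\hat x)$, where
\[
g(y)=\frac1T\int_{t_-}^{-t}\xi'(R(y,\hat X_{v+t}))\,y\cdot\hat X_v\,dv .
\]
The polynomial $g$ is homogeneous of degree $p$, and $\Delta g=O(1)$ on $\SN$. Along the path, $\Delta\varphi=-pg+o(N)$. Since $b\cdot x=-|x|^2$ on $\Omega$, we also have $b\cdot\nabla\varphi=b\cdot\nabla g+pg+o(N)$. So $\mathcal L\varphi=b\cdot\nabla g+o(N)$.

Consider the contribution of one value of $v$ to $\lim Y/N$, and shift time so that $v=0$. Along the path, $b(x)=\beta\nabla H(\hat x)-(1+p\beta e_\infty)x+o(\sqrt N)$. Hence $\langle S,J\rangle$ contributes $C'(t)+(1+p\beta e_\infty)C(t)$. By \eqref{eq:fdt}, $\mathcal L\varphi(X_s)$ contributes
\[
M'(|s-t|)C(s)+M(s-t)C'(|s|).
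\]
For $s>t$ this is the derivative of $M(s-t)C(s)$, which is the contribution of $\varphi(X_s)$. For $s<0$ it is minus that derivative. So these two ranges cancel the boundary terms of $Y$ and leave $-\frac12(aC(t)+M(t))$. The integral over $[0,t]$ equals $M(t)-aC(t)+2\int_0^tM(t-s)C'(s)ds$. Altogether, $Y/N$ converges in probability to
\[
y(t)=C'(t)+(1+p\beta e_\infty-a)C(t)+\int_0^tM(t-s)C'(s)ds,\qquad y(0)=p\beta(e_\infty-\beta).
\]

Let $\kappa=\int_0^{2T}C\ge\frac12$. As $p\ge3$, both $\xi'(C)$ and $\xi''(C)$ are at most $K\beta^2C$. This gives $\lim|S|^2/N\le K\beta^2\kappa/T$. The vector $\nabla g(\hat X_s)$ is a combination of points of the path, with coefficients of squared $L^2$-norm at most $K\beta^4\kappa/T^2$ in the limit. The limiting Gram operator of the path has norm at most $2\kappa$. Thus $\lim\varsigma^2/N\le K\beta^2\kappa^2/T$, and \eqref{eq:stein} yields
\begin{equation}\label{eq:y}
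\sup_{t\le T}|y(t)|\le K\beta\kappa\sqrt{\delta/T}.
\end{equation}
The left side of \eqref{eq:C} equals $y(t)-y(0)C(t)$. This proves \eqref{eq:C} when $\delta=0$.

\emph{Step 3: the energy.} Integrating the last identity and using \eqref{eq:y}, we get
\begin{equation}\label{eq:int}
\Big|C(T)-1+\int_0^TC(s)ds-\int_0^TM(s)(1-C(T-s))ds\Big|\le K\kappa\sqrt{\delta T}.
\end{equation}
Suppose that a non-increasing function with values in $[0,1]$ makes the left side vanish for all $T\geq1$. Dividing by $T$, we see that its limit $q$ satisfies $q=\xi'(q)(1-q)$. For $\beta<\beta_d$ this forces $q=0$.

It follows that there are $t_0$ and $\delta_0$ such that $M\le C/2$ on $[t_0,\infty)$ whenever $\beta\le\beta_*$ and $\delta\le\delta_0$. Indeed, the functions $C$ are $1$-Lipschitz and non-increasing. If there were no such $t_0,\delta_0$, a limit of them with $\delta\to0$ would make the left side of \eqref{eq:int} vanish and have $q>0$.

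Now \eqref{eq:int} gives $\kappa\le2\int_0^TC\le4(1+at_0)+K\kappa\sqrt{\delta T}$. If $\delta>0$, take $T=c/\delta$ with $c$ small, decreasing $\delta_0$ so that $T\ge1$. Then $\kappa\le K$, and \eqref{eq:y} at $t=0$ gives $|e_\infty-\beta|\le K\delta$. If $\delta=0$, this bound is immediate from \eqref{eq:y}.\qed

\subsection{Proof of Lemma \ref{lem:decay}}
Put $f=-C'\ge0$. Equation \eqref{eq:C} reads $C=f+M*f$ on $[0,\infty)$. Let $\beta<\beta_d$, take $t_0$ as above, and set $A(\tau)=\int_0^\tau e^{ct}C(t)dt$ and $A_*=1+2at_0$. If $e^{ct_0}\le2$, then
\[
A(\tau)\le\Big(\int_0^\tau e^{ct}f\Big)\Big(1+\int_0^\tau e^{ct}M\Big)\le(1+cA(\tau))\big(A_*+\tfrac12A(\tau)\big).
\]
For $c<1/(12A_*)$ this excludes the value $4A_*$. By continuity $A$ is bounded, and so the monotone function $C$ decays exponentially. The same then holds for $f\le C$ and for $f'=-f-af-M'*f$.

For any $\beta$, monotonicity gives $M*f\ge M(1-C)$, that is, $C'\ge\xi'(C)(1-C)-C$. The right side vanishes at a solution $q$ of \eqref{eq:q}, so $C\ge q$ by comparison.\qed

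\section{Decay of the mutual information}\label{sec:info}

In this section $\beta<\beta_d$ and we work under $\bP$. Define
\[
i_T(x,y)=\log\frac{dP_T(x,\cdot)}{d\pi}(y),\qquad I_N(T)=\frac1N\bE\,i_T(X_0,X_T).
\]
The function $i_T$ is symmetric. The quantity $NI_N(T)$ is the mutual information of $X_0$ and $X_T$ given $J$, so it is non-negative and non-increasing in $T$.

\begin{prop}\label{prop:info}
For $T\ge1$, $\limsup_NI_N(T)\le Ke^{-cT}$.
\end{prop}

We first note a regularity property. By \eqref{eq:FK},
\[
i_T(x,y)=i_T^{\rm OU}(x,y)-\tfrac12h(x)-\tfrac12h(y)+\log Z+\log E_{x,y}\,e^{-\int_0^TV},
\]
where $E_{x,y}$ is the expectation over the OU bridge. This bridge is a fixed centered process plus a combination of $x$ and $y$ with coefficients in $[0,1]$. By (F1), $V$ is $K\sqrt N$-Lipschitz in $(J,x)\in\cG\times\R^N$. Hence, for $T\ge1$,
\begin{equation}\label{eq:lip}
(J,x,y)\mapsto i_T(x,y)\ \text{ is $KT\sqrt N$-Lipschitz on }\ \cG\times\{|x|,|y|\le2\sqrt N\}.
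\end{equation}
Also $|i_T|\le KTL^2(N+|x|^2+|y|^2)$ everywhere. So $I_N(1)$ is bounded and, by (F2), $i_T(X_0,X_T)/N$ concentrates exponentially around $I_N(T)$.

Pass to a subsequence along which $I_N(T)\to I(T)$ for all integers $T\geq1$, and fix such a $T$. Given $(J,X_0,X_T)$, let $X'$ be an independent copy of the path $X$ on $[0,T]$. Define a loop on the circle $\T=\R/2T\mathbb Z$ by $x_t=X_t$ and $x_{-t}=X'_t$ for $t\in[0,T]$. The kernels $R(x_t,x_s)$ are tight in the uniform norm. Along a further subsequence they converge in law to a random continuous, positive semi-definite kernel $Q$ with unit diagonal. It equals $C(t-s)$ on $[0,T]^2$ and on $[-T,0]^2$. We compare $Q$ with the periodization of $C$:
\[
Q_0(t,s)=\sum_{j\in\mathbb Z}C(t-s+2jT),\qquad U=Q-Q_0 .
\]
We regard kernels as operators on $L^2(\T)$. We write $\|U\|_2$ for the Hilbert--Schmidt norm and $d(t,s)$ for the distance on $\T$.

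\begin{lem}\label{lem:loop}
For integers $k,\ell\ge1$ with $2k+\ell\le T$,
\begin{align}
\bE\sup_{t\in[0,T],\,s\in[0,k]}|Q(t,-s)-C(t+s)|^2&\le K_k\big(I(T-k)-I(T)\big),\label{eq:near}\\
\bE\sup_{t\in[0,T],\,s\in[k,T-k]}\big(|Q(t,-s)|-K\ell^{-1/2}\big)_+^2&\le K\ell^2\big(I(k)-I(T)\big).\label{eq:far}
\end{align}
The bound \eqref{eq:near} also holds with $Q(T-t,-(T-s))$ in place of $Q(t,-s)$.
\end{lem}

\begin{lem}\label{lem:count}
There are $K,c,c_0>0$, independent of $T$ and of the subsequence, such that every $Q$ in the support of the limit law satisfies
\[
I(T)\le Ke^{-cT}-\big(c_0-K\|U\|_\infty\big)\|U\|_2^2+K\iint e^{-cd(t,s)}U(t,s)^2dt\,ds .
\]
\end{lem}

\subsection{Proof of Lemma \ref{lem:loop}}
It suffices to bound the suprema over finite sets of times $t$, and in \eqref{eq:near} also of times $s$, with constants that do not depend on these sets.

Given $(J,X)$, the law of $(X'_s)_{s\le k}$ has log-density $i_{T-k}(X'_k,X_T)-i_T(X_0,X_T)$ with respect to \eqref{eq:sde} started at $X_0$. Its expected relative entropy is thus $N(I_N(T-k)-I_N(T))$. Apply Lemma \ref{lem:ent} to the functions $f=R(\hat X_t,\cdot)$. By \eqref{eq:refl}, $P_sf(X_0)\to C(t+s)$. This proves \eqref{eq:near}, and time reversal gives the last assertion of the lemma.

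The path $X'$ is itself stationary. Let $B'$ be the Brownian motion that drives it, and let $B''$ be the one that drives its time reversal. As in the decomposition of Lyons and Zheng \cite{LZ}, subtracting the two equations removes the drift:
\[
\sqrt2\,(X'_{v}-X'_s)=(B'_v-B'_s)-(B''_{T-s}-B''_{T-v}),\qquad s\le v .
\]
Consider a window $[s,s+\ell]\subset[k,T-k]$ with $s$ an integer. The increments of $B'$ on it are independent of $J$ and $X'|_{[0,s]}$, and $X$ depends on $X'$ only through $(J,X_0,X_T)$. So the mutual information of these increments with $(J,X)$ is at most that of $X'|_{[s,s+\ell]}$ with $X_T$, given $J$ and $X'|_{[0,s]}$. The latter equals $N(I_N(T-s-\ell)-I_N(T-s))$. For $B''$ the corresponding bound is $N(I_N(s)-I_N(s+\ell))$.

The oscillation of a one-dimensional Brownian motion over time $\ell$ is sub-Gaussian on the scale $\sqrt\ell$. The entropy inequality therefore gives, in the limit,
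\[
\bE\sup_t\sup_{v\in[s,s+\ell]}|Q(t,-v)-Q(t,-s)|^2\le K\ell\big(I(T-s-\ell)-I(T-s)+I(s)-I(s+\ell)\big).
\]
The sum of the right side over all windows is at most $K\ell^2(I(k)-I(T))$. Finally, the average of $X'/\sqrt N$ over a window has limiting squared norm at most $\ell^{-1}\int_\R C$. So the average of $Q(t,-v)$ over the window is at most $K\ell^{-1/2}$ in absolute value. This proves \eqref{eq:far}.\qed

\subsection{Proof of Lemma \ref{lem:count}}
We begin with some Fourier multipliers. Write $\widehat f(\omega)=\int_\R e^{-i\omega t}f(t)dt$, $\lambda=1+a$ and $r(t)=-\frac12C'(|t|)$, and set
\[
D=1+\tfrac12\widehat M,\qquad u=\frac{\lambda-\widehat{\xi''(C)r}}{2D},\qquad w=\frac\lambda2-u,\qquad \Gamma=\frac2{1+\omega^2},\qquad A_0=\frac1\Gamma-\frac1{\widehat C}.
\]
Here $D\ge1$, since $M$ is a positive definite function. Let $f=-C'1_{t\ge0}$ and $\Sigma=-M'1_{t\ge0}$. Differentiating \eqref{eq:C} gives $f'+\lambda f=\Sigma*f$ for $t>0$, with $f(0)=1$. Moreover $\mathrm{Re}\,\widehat\Sigma=\widehat{\xi''(C)r}$ and $\mathrm{Im}\,\widehat\Sigma=-\omega\widehat M/2$. Hence
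\begin{equation}\label{eq:fhat}
1/\widehat f=i\omega+\lambda-\widehat\Sigma=D(2u+i\omega).
\end{equation}
Since $\widehat f=\widehat r-i\omega\widehat C/2$, we obtain
\begin{equation}\label{eq:ids}
\widehat r=u\widehat C,\qquad 1/\widehat C=D\big(2u^2+\tfrac12\omega^2\big),\qquad A_0=\tfrac12-\tfrac14\omega^2\widehat M-2Du^2 .
\end{equation}
By Lemma \ref{lem:decay} and Wiener's lemma, each of $1/D$, $u$, $w$, $A_0$ is a constant plus the transform of a function bounded by $Ke^{-c|t|}$. The multipliers act on $L^2(\T)$ through their values at $\omega\in\frac\pi T\mathbb Z$. The multiplier of $Q_0$ is $\widehat C$.

Let $\Lambda$ be the OU loop measure of period $2T$. It has mass $(1-e^{-2T})^{-N}$. After normalization, its $N$ coordinates are i.i.d.\ centered Gaussian loops with covariance $\Gamma$. By \eqref{eq:FK}, the loop measure of \eqref{eq:sde} is $e^{-\oint V}\Lambda$. Under this measure, the pair $(x_0,x_T)$ has density $e^{2i_T}$ with respect to $\pi\otimes\pi$, and the two arcs are independent bridges. For our random loop the same holds with density $e^{i_T}$. Hence, for every event $\mathcal E$,
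\begin{equation}\label{eq:trace}
\bE\big[Z^{-1}e^{i_T(x_0,x_T)}1_{\mathcal E}\big]=\iint1_{\mathcal E}\,e^{-\oint V(x_t)dt}\,d\P\,d\Lambda .
\end{equation}

Write $\sigma_t=\hat x_t$ and $g_t=\beta\nabla H(\sigma_t)$. Each pair $(J,x_t)$ has the planted law. So, up to $o(N)$ in probability,
\[
\sigma_t\cdot g_t=aN,\qquad|g_t|^2=\lambda aN,\qquad|\nabla h(x_t)|^2=aN,\qquad\Delta h(x_t)=-aN .
\]
In particular $V(x_t)=-aN/4+o(N)$. All these quantities are $O(N)$ on $\cG$, and therefore
\begin{equation}\label{eq:swap}
-\oint V=\Psi-\tfrac12Ta^2N+o(N),\qquad \Psi=\oint\Big(\frac\lambda2\sigma_t\cdot g_t-\frac14|g_t|^2\Big)dt .
\end{equation}
Fix $Q$ in the support and $\epsilon>0$. Let $\mathcal E$ be the event that the overlap kernel of the loop is uniformly within $\epsilon$ of $Q$, and that $|i_T-NI(T)|$, $|\log Z|$ and the error in \eqref{eq:swap} are at most $\epsilon N$. Its probability is bounded below as $N\to\infty$, so the left side of \eqref{eq:trace} is at least $e^{N(I(T)-3\epsilon)}$. We now bound the right side. We omit errors in the exponent that are negligible with respect to $N$ when $N\to\infty$ and then $\epsilon\to0$.

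First integrate over $J$ with the loop fixed. The Gaussian process $(g_t)$ has covariance operator $\Xi$ on $L^2(\T;\R^N)$, with kernel
\[
\xi'(R(\sigma_t,\sigma_s))\,\mathrm{Id}+\xi''(R(\sigma_t,\sigma_s))\,\sigma_s\sigma_t^{\top}/N,
\]
and $\E e^\Psi=\det(1+\Xi/2)^{-1/2}\exp\sup_J(\Psi-|J|^2/2)$. The second part of the kernel has Hilbert--Schmidt norm $O_T(1)$. Compress $\Xi$ to finitely many Fourier modes in time. This decreases the determinant, and the compressed second part has trace norm $O(\sqrt N)$. Letting the number of modes grow, we see that $\log\det(1+\Xi/2)\ge N\log\det(1+\xi'(Q)/2)$ up to negligible errors. Here and below, functions and products of kernels in parentheses are taken pointwise.

Next, $-\frac14|g_t|^2\le|(w\sigma)_t|^2-(w\sigma)_t\cdot g_t$. So the supremum over $J$ is at most $\oint|w\sigma|^2+\frac12\mathrm{Var}\oint(u\sigma)_t\cdot g_t\,dt$. We conclude that $\E e^\Psi\le e^{N\mathcal H(Q)}$, where
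\[
\mathcal H(Q)=\Tr(w^2Q)+\frac12\iint\big[\xi'(Q)(uQu)+\xi''(Q)(uQ)(Qu)\big]-\frac12\log\det\big(1+\tfrac12\xi'(Q)\big).
\]

Now integrate over the loop. Let $A$ be a bounded symmetric operator with $\Gamma^{1/2}A\Gamma^{1/2}<1$. By the exponential Chebyshev inequality, the normalized $\Lambda$-measure of the loops with overlap kernel near $Q$ is at most
\[
\exp\Big(-\frac N2\big[\Tr(AQ)+\log\det(1-\Gamma A)\big]\Big).
\]
Since $Q$ is the Gram kernel of a union of two arcs, $\|Q\|_{op}\le2\widehat C(0)$, and so $\|U\|_{op}\le3\widehat C(0)$. Take $A=A_0+4c_0U$ with $4c_0=1/(6\widehat C(0)^2)$. Then $\det(1-\Gamma A)=\det(1-\Gamma A_0)\det(1-4c_0Q_0U)$. Using $\log(1-x)\ge-x-x^2$ for $|x|\le\frac12$, we get
\[
4c_0\Tr(UQ)+\log\det(1-4c_0Q_0U)\ge2c_0\|U\|_2^2 .
\]
Collecting the bounds,
\begin{equation}\label{eq:action}
I(T)\le-\log(1-e^{-2T})+\cA(Q)-c_0\|U\|_2^2,
\end{equation}
where
\[
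\cA(Q)=\mathcal H(Q)-\tfrac12Ta^2-\tfrac12\Tr(A_0Q)-\tfrac12\log\det(1-\Gamma A_0).
\]
In the Appendix we expand $\cA$ around $Q_0$ and show that
\begin{equation}\label{eq:exp}
\cA(Q)\le Ke^{-cT}+K\|U\|_\infty\|U\|_2^2+K\iint e^{-cd}U^2 .
\end{equation}
Together with \eqref{eq:action}, this proves the lemma.\qed

\subsection{Proof of Proposition \ref{prop:info}}
With the constants of Lemma \ref{lem:count}, choose $\theta>0$ and an integer $k_0$ such that $K\theta\le c_0/2$ and $Ke^{-ck_0}\le c_0/2$. For $Q$ in the support with $\|U\|_\infty\le\theta$, we then have
\begin{equation}\label{eq:local}
I(T)\le Ke^{-cT}+K\iint_{d\le k_0}U^2 .
\end{equation}
On $[0,T]^2$ and $[-T,0]^2$ we have $|U|\le Ke^{-cT}$. For $t,s\in[0,T]$,
\[
Q_0(t,-s)=C(t+s)+C(2T-t-s)+O(e^{-cT}).
\]
Recall that $I$ is non-increasing and bounded. In Lemma \ref{lem:loop}, choose $\ell$ large, then $k$ large, and then $T_0$ large. By Markov's inequality, for $T\ge T_0$ we have $\|U\|_\infty\le\theta$ with probability at least $3/4$. By \eqref{eq:near} with $k=k_0$, and its time reversal, with probability at least $3/4$ we have
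\[
\iint_{d\le k_0}U^2\le K\big(I(T-k_0)-I(T)\big)+Ke^{-cT}.
\]
Some $Q$ in the support has both properties, and for it \eqref{eq:local} gives \eqref{eq:rec}. Thus $I(T)\le\frac K{K+1}I(T-k_0)+e^{-cT}$ for $T\ge T_0$, and $I$ decays exponentially.

Only $k$ and $T_0$ depended on the subsequence. Let $\bar I(T)=\limsup_NI_N(T)$, taken along the full sequence. If $\bar I$ did not tend to zero, a diagonal argument would give a subsequence with $\inf_TI(T)>0$, which we have just excluded. So $\bar I(T)\to0$. Since $I\le\bar I$, we may now choose $k$ and $T_0$ independently of the subsequence, and the proposition follows.\qed

\section{Proof of Theorem \ref{thm:conc}}

Let $\bP_2$ be the law of $(J,x,y)$ under which $x$, $y$ and $J-\Theta(x)-\Theta(y)$ are independent standard Gaussians. Explicitly,
\begin{equation}\label{eq:P2}
\bP_2(dJ,dx,dy)=Z^2e^{-\langle\Theta(x),\Theta(y)\rangle}\,\P(dJ)\pi(dx)\pi(dy).
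\end{equation}
The law of $(J,X_0,X_T)$ under $\bP$ has relative entropy
\[
\bE\big[i_T+\langle\Theta(X_0),\Theta(X_T)\rangle-\log Z\big]\le N\big(I_N(T)+\xi(C(T))+o(1)\big)\le KNe^{-cT}
\]
with respect to $\bP_2$, for large $N$. Here we used $\bE\log Z\ge0$, Proposition \ref{prop:info} and Lemma \ref{lem:decay}.

Let $\phi$ be a bounded extension of $i_T/N$ from the set in \eqref{eq:lip}, with the same Lipschitz constant. Under $\bP_2$ it is sub-Gaussian on the scale $KT/\sqrt N$. Its mean under $\bP$ is $I_N(T)+o(1)\ge-o(1)$. By the entropy inequality, its mean under $\bP_2$ is at least $-KTe^{-cT}$ for large $N$. Put $\eta=\epsilon^2/(128T)$, and fix $T$ so large that this mean is at least $-\eta$. Then, for some $c_1>0$,
\[
\bP_2\big(J\in\cG,\ x,y\in\Omega,\ i_T(x,y)\le-2\eta N\big)\le e^{-4c_1N}.
\]
Choose $\theta>0$ with $\xi(\theta)\le c_1$. By \eqref{eq:P2}, (F3) and Markov's inequality, with $\P$-probability tending to one,
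\begin{equation}\label{eq:pairs}
\pi^{\otimes2}\big(x,y\in\Omega,\ |R(\hat x,\hat y)|\le\theta,\ i_T(x,y)\le-2\eta N\big)\le e^{-c_1N}.
\end{equation}

The restriction on the overlap is harmless. Let $\Pi=\int N^{-1}\hat y\hat y^\top\pi(dy)$. By the spectral theorem, for every $t$, the squared Hilbert--Schmidt norm of $\Pi$ is at most the mean of $R(\hat X_0,\hat X_t)^2$ for the stationary process given $J$. By (F2) and (F3), the $\P$-expectation of the latter tends to $C(t)^2$, which is arbitrarily small. So $\Pi\to0$ in probability, and
\begin{equation}\label{eq:orth}
\sup_x\pi\big(y:|R(\hat x,\hat y)|>\theta\big)\le\theta^{-2}\|\Pi\|_{op}\to0 .
\end{equation}

Suppose that two subsets of $\SN$ are at distance greater than $\epsilon\sqrt N$. For one of them, say $A$, the set $A'$ of points at distance at least $\epsilon\sqrt N/2$ from $A$ has $G_\beta(A')\ge\frac12$. Let $\tilde A$ and $\tilde A'$ be their preimages in $\Omega$ under $x\mapsto\hat x$. The squared distance between these is at least $\epsilon^2N/8$. The Davies--Gaffney estimate \cite{Davies} bounds $\int_{\tilde A}P_T1_{\tilde A'}d\pi$ by $\exp(-\mathrm{dist}(\tilde A,\tilde A')^2/4T)$. That is,
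\[
\int_{\tilde A\times\tilde A'}e^{i_T}d\pi^{\otimes2}\le e^{-4\eta N}.
\]
So the part of $\tilde A\times\tilde A'$ on which $i_T>-2\eta N$ has measure at most $e^{-2\eta N}$. With \eqref{eq:pairs}, \eqref{eq:orth} and $\pi(\Omega)\to1$, this gives
\[
\big(\tfrac12-o(1)\big)G_\beta(A)\le e^{-2\eta N}+e^{-c_1N},
\]
uniformly in $A$. The theorem follows with any $\delta<\min(2\eta,c_1)$.\qed

\section{Proof of Theorem \ref{thm:erg}}

We first convert entropy bounds into Wasserstein bounds. For a measure $\nu$ on $\R^N$, let $\hat\nu$ be its image under $x\mapsto\hat x$.

\begin{lem}\label{lem:W}
Let $\beta<\beta_d$, $J\sim\P$ and $\epsilon>0$. There is $\eta>0$ such that random probability measures $\nu$ with $\limsup_N\frac1N\E\,\KL(\nu\|\pi)\le\eta$ satisfy $\limsup_N\E\,\cW(\hat\nu,G_\beta)\le\epsilon$.
\end{lem}

\begin{proof}
Apply Theorem \ref{thm:conc} with a parameter $\epsilon_1$, and use (F3). For some $\delta>0$, the following holds with probability tending to one. For every $1$-Lipschitz $f$ on $\SN$, the set where $f$ differs from its $G_\beta$-median by more than $2\epsilon_1\sqrt N$ has measure at most $e^{-\delta N}$ under both $G_\beta$ and $\hat\pi$. By the entropy inequality, its $\hat\nu$-measure is at most $(\KL(\nu\|\pi)+1)/\delta N$. By Kantorovich duality, the expected $W_1$-distance of $\hat\nu$ from $G_\beta$ is then at most $K\sqrt N(\epsilon_1+\eta/\delta+o(1))$. It remains to note that $\cW^2\le2W_1/\sqrt N$ on $\SN$.
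\end{proof}

Let $\beta<\beta_d$, $J\sim\P$ and $X_0\sim\pi$. Under $\bP$, the variable $i_T(X_0,X_T)/N$ concentrates exponentially, and it is uniformly integrable under both laws. By (F3),
\[
\tfrac1N\E\,\KL(P_T(X_0,\cdot)\|\pi)=\tfrac1N\E\,i_T(X_0,X_T)=I_N(T)+o(1).
\]
By Proposition \ref{prop:info} and Lemma \ref{lem:W}, for large $T$ the law of $\hat X_T$ given $(J,X_0)$ is close to $G_\beta$ in expected $\cW$-distance. By (F4), this law is at expected distance $o(1)$ from $\cP_T(\hat X_0,\cdot)$. The law of $\hat X_0$ is $G_\beta$ up to $o(1)$ in total variation. This proves the first assertion.

Let $\beta_d\le\beta<\beta_c$, and let $q$ solve \eqref{eq:q}. By (F2)--(F4) and Lemma \ref{lem:decay}, stationary Langevin dynamics satisfies $\E R(\sigma_0,\sigma_T)^p\to C(T)^p\ge q^p$. On the other hand, by Gaussian integration by parts, the derivative of the free energy in dimension $N$ is $\beta(1-\E\iint R^p\,dG_\beta^{\otimes2})$. By convexity it tends to $F'(\beta)=\beta$. So $\E\iint R^pdG_\beta^{\otimes2}\to0$. Since $R(\sigma_0,\cdot)^p$ is $p/\sqrt N$-Lipschitz on $\SN$, we get $\liminf_N\mathfrak d_N(T)\ge q^p/p$ for all $T$.\qed

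\section{Proof of Theorem \ref{thm:samp}}

\subsection{Proof of part (i)}
Run the annealing schedule with the diffusion \eqref{eq:sde}, starting from $(J,X_0)\sim\P\otimes\gamma$. By (F4), this process stays within $o(\sqrt N)$ of the spherical one, and in particular $|X_t|^2/N\to1$. Put $\Delta\beta=\beta/m$ and $\beta_k=k\Delta\beta$. Pass to a subsequence along which the following quantities have limits:
\begin{itemize}
\item $d_k$, the value of $\mathsf D/N$ at the start of stage $k$, computed with the planted law at $\beta_k$;
\item $l_k\geq0$, the decrease of $\mathsf D/N$ during stage $k$;
\item $e_k$, the mean of $\mathsf e(X)$ at the end of stage $k$.
\end{itemize}
Changing $\beta_k$ to $\beta_{k+1}$ adds $\E[h_{\beta_k}(X)-h_{\beta_{k+1}}(X)]$ to $\mathsf D$. Therefore
\begin{equation}\label{eq:step}
d_1=\tfrac12(\Delta\beta)^2,\qquad d_{k+1}=d_k-l_k+\Delta\beta\,(\beta_k-e_k)+\tfrac12(\Delta\beta)^2 .
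\end{equation}

Fix $\epsilon_1>0$, and take $K,\delta_0$ from Proposition \ref{prop:eq} with $\beta_*=\beta$. We claim that there is $\tau$ such that, for all $m$, all $k$ and all subsequences,
\begin{equation}\label{eq:claim}
\beta_k\ge\epsilon_1,\quad d_k\le\delta_0,\quad l_k\le1/\tau\qquad\Longrightarrow\qquad|e_k-\beta_k|\le Kd_k+\epsilon_1 .
\end{equation}
If not, take a counterexample for each $\tau=j\in\mathbb N$. In it choose a dimension $N_j\geq j$ so large that the limits above are attained up to $1/j$. By (F2) we may also require that, with probability at least $1-1/j$, the variables \eqref{eq:obs} stay within $1/j$ of deterministic functions throughout the stage. Shift time so that the stage is $[-j,0]$. By equicontinuity, a subsequence of these processes is nearly stationary at some level $\delta\le\delta_0$. Its limiting inverse-temperature $\beta'$ lies in $[\epsilon_1,\beta]$, and $|e_\infty-\beta'|\ge K\delta+\epsilon_1$. This contradicts Proposition \ref{prop:eq} and proves \eqref{eq:claim}.

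By (F1), we always have $|e_k-\beta_k|\le K$. Choose $m$ so large that $K\Delta\beta\le1/\tau$ and $\Delta\beta\le\epsilon_1$. In \eqref{eq:step}, the stages with $\beta_k<\epsilon_1$ increase $d_k$ by at most $K\epsilon_1$ in total. In a stage with $l_k>1/\tau$, the term $-l_k$ absorbs $\Delta\beta(\beta_k-e_k)$. In every other stage, \eqref{eq:claim} gives $d_{k+1}\le(1+K\Delta\beta)d_k+2\epsilon_1\Delta\beta$ as long as $d_k\le\delta_0$. By induction, if $\epsilon_1$ is small then $d_k\le K\epsilon_1$ for all $k\le m$, with $K$ independent of $\epsilon_1$.

Let $\nu$ be the law of the final point given $J$. At the final time, $\E\,\KL(\nu\|\pi)=\mathsf D+\E\log Z\le\mathsf D$. So $\limsup_N\frac1N\E\,\KL(\nu\|\pi)\le K\epsilon_1$. Part (i) follows from Lemma \ref{lem:W} and (F4).\qed

\subsection{Proof of part (ii)}
On $\cG$ we have $|\log(dG_{\beta'}/dG_{\beta''})|\le KN|\beta'-\beta''|$. So, by compactness, the conclusion of Theorem \ref{thm:conc} with a parameter $\epsilon_1$ holds simultaneously for all $\beta'\in[0,\beta]$, with a single $\delta$. We work on this event and on $\cG$. Choose $m$ so that the densities $dG_{\beta_{k-1}}/dG_{\beta_k}$ are at most $M_0=e^{\delta N/4}$. Fix a stage and write $G=G_{\beta_k}$.

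The spherical Hessian of $H$ is bounded on $\cG$. Wang's Harnack inequality \cite{Wang} therefore gives $(\cP_1g(x))^2\le e^{K|x-y|^2}\cP_1g^2(y)$ for $g\ge0$. Let $s=4e^{-\delta N}$, and let $A$ be a set with $s\le G(A)\le\frac12$. Put $f=\cP_11_A$ and
\[
\Phi(A)=\int_A\cP_2(x,A^c)\,G(dx)=\int f(1-f)\,dG .
\]
We claim that
\begin{equation}\label{eq:cond}
\Phi(A)\ge\tfrac1{16}e^{-K\epsilon_1^2N}G(A).
\end{equation}
We may assume that $\Phi(A)\le G(A)/10$. Then $A_1=\{f\ge\frac12\}$ satisfies $G(A_1)\ge\frac45G(A)$ and $G(A_1^c)\ge\frac25$. By Theorem \ref{thm:conc}, all of $A_1$ except a set of measure at most $e^{-\delta N}$ lies within $2\epsilon_1\sqrt N$ of $A_1^c$. At such points, the Harnack inequality for $g=1_{A^c}$ gives $1-f\ge\frac14e^{-K\epsilon_1^2N}$. This proves \eqref{eq:cond}.

Take $\epsilon_1$ with $K\epsilon_1^2\le\epsilon/3$. By \eqref{eq:cond}, the lazy chain $\frac12(1+\cP_2)$ has $s$-conductance $\Phi_s\ge e^{-\epsilon N/3}/32$. Start it from a density bounded by $M_0$. By the theorem of Lov\'asz and Simonovits \cite{LS}, after $n$ steps it is within
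\[
M_0s+M_0(1-\Phi_s^2/2)^n
\]
of $G$ in total variation. For $n=\lfloor e^{\epsilon N}/2\rfloor$ this is at most $Ke^{-3\delta N/4}$. The density stays bounded by $M_0$, so its squared $L^2(G)$-distance from $1$ is at most $Ke^{-\delta N/2}$. Since $0\le\cP_2\le\frac12(1+\cP_2)$, the spectral theorem gives the same bound for Langevin dynamics at time $\tau=e^{\epsilon N}$. So each stage maps $G_{\beta_{k-1}}$ to a measure exponentially close to $G_{\beta_k}$ in total variation. Summing the $m$ errors proves (ii).\qed

\section*{Appendix: expansion of the action}

We prove \eqref{eq:exp}. Recall that $Q$ is positive semi-definite with unit diagonal, and that $|U|\le K$. All functions of time that appear below decay exponentially. So periodization commutes with pointwise products of these functions up to errors $O(e^{-cT})$. We write $\simeq$ for equality up to such errors, which absorb powers of $T$. In particular, $\xi'(Q_0)\simeq M_{\rm per}$, the periodization of $M$, and $1+\frac12M_{\rm per}=D$.

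Put $U_1=\xi'(Q)-M_{\rm per}$. Both $\xi'(Q)$ and $M_{\rm per}$ are positive semi-definite, so Taylor's formula gives
\[
-\tfrac12\log\det\big(1+\tfrac12\xi'(Q)\big)\le-\tfrac12\log\det D-\tfrac14\Tr(D^{-1}U_1)+\tfrac1{16}\|U_1\|_2^2 .
\]
After this replacement, $\cA(Q)$ is bounded by a polynomial in $U$. We sort its terms by degree. By \eqref{eq:ids}, the kernels $uQ_0$ and $Q_0u$ are the periodization of $r$. By the definition of $u$, the transform of $\xi''(C)r$ is $\lambda-2Du$. We will also use the following consequence of \eqref{eq:ids}:
\begin{equation}\label{eq:common}
-\tfrac12A_0+w^2+\tfrac12\widehat Mu^2=\tfrac14(\lambda^2-1)+\tfrac18\omega^2\widehat M-u(\lambda-2Du).\tag{A.1}
\end{equation}

\emph{The constant term.} All sums are over $\omega\in\frac\pi T\mathbb Z$. By \eqref{eq:fhat} and \eqref{eq:ids}, $\widehat C=2D|\widehat f|^2$. So the two determinants contribute
\[
\tfrac12\sum_\omega\log\frac{\widehat C}{\Gamma D}=\sum_\omega\mathrm{Re}\log\big((1+i\omega)\widehat f\,\big).
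\]
By \eqref{eq:fhat} and Lemma \ref{lem:decay}, $\log((1+i\omega)\widehat f)$ is analytic in a half-plane $\mathrm{Im}\,\omega<c$, where it equals $-a/(1+i\omega)+O((1+|\omega|)^{-2})$. It is therefore the transform of a function that vanishes for $t<0$, is continuous and exponentially decaying for $t>0$, and tends to $-a$ as $t\downarrow0$. By Poisson summation, the sum above is $\simeq-aT$.

By \eqref{eq:common}, the other terms that do not involve $U$ add up to
\[
\simeq-\tfrac12Ta^2+\sum_\omega\Big(\tfrac14(\lambda^2-1)+\tfrac18\omega^2\widehat M-\tfrac12u(\lambda-2Du)\Big)\widehat C .
\]
We have $\sum_\omega\widehat C\simeq2T$. Since $M'C'=4\xi''(C)r^2$, Parseval's identity gives
\[
\tfrac18\sum_\omega\omega^2\widehat M\widehat C\simeq T\int_\R\xi''(C)r^2\simeq\tfrac12\sum_\omega(\lambda-2Du)u\widehat C .
\]
The constant term is thus $\simeq-aT-\frac12Ta^2+\frac12T(\lambda^2-1)=0$.

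\emph{The linear term.} This term is $\simeq\Tr(\mathsf mU)$ for a multiplier $\mathsf m$. Varying $Q$ inside $\xi'(Q)$ and $\xi''(Q)$ contributes the transform of
\[
\tfrac12\xi''(C)\,(u^2\widehat C)^\vee+\tfrac12\xi'''(C)r^2-\tfrac14\xi''(C)\,(1/D)^\vee ,
\]
where $^\vee$ denotes the inverse transform. By \eqref{eq:ids}, $(u^2\widehat C)^\vee=\frac12(1/D)^\vee+\frac14C''$ as measures. So the expression equals $\frac18(\xi''(C)C''+\xi'''(C)C'^2)=\frac18M''$, whose transform is $-\frac18\omega^2\widehat M$. The remaining occurrences of $Q$ contribute
\[
-\tfrac12A_0+w^2+\tfrac12\widehat Mu^2+u(\lambda-2Du).
\]
By \eqref{eq:common}, $\mathsf m$ is the constant $\frac14(\lambda^2-1)$. Since $U(t,t)\simeq0$, the linear term is $\simeq0$.

\emph{The higher terms.} Since $p\ge3$, we have $|\xi''(q)|\le K|q|$ for bounded $q$. The kernels $Q_0$, $uQ_0$, $uQ_0u$ and $D^{-1}-1$ are bounded by $Ke^{-cd}$. So every term of degree at least two in $U$ carries an additional factor $e^{-cd}$ or $|U|$. Up to $O(e^{-cT})$, their sum is at most
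\[
K\iint\big(e^{-cd}+|U|\big)\big(U^2+(uU)^2+(Uu)^2+(uUu)^2\big).
\]
The operator $u$ is convolution with a finite measure that has exponential tails, uniformly in $T$. By Jensen's inequality, the last display is at most $K\iint e^{-cd}U^2+K\|U\|_\infty\|U\|_2^2$, with a smaller $c$. This proves \eqref{eq:exp}.\qed

\end{document}
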